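# A proof of Gittins' multiarmed bandit theorem by postponing costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the Gittins index rule is optimal for discounted bandit processes with countable state spaces and bounded rewards. A telescoping identity replaces the rewards by nonnegative costs, under which an initial run of the arm of highest index is free. Making that run first postpones the other costs and increases none of them, on every sample path. The proof does not use attainment of the supremum defining the index, prevailing charges, or a formula for the optimal value. It covers history dependent and randomized policies and arbitrary tie breaking, and it also shows that only index policies are optimal.

*keywords:* bandit problems; Gittins index; sample path comparison; dynamic programming

*ams classification:* 90C40; 90B36; 62L15

## 1 Introduction

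A controller has $N$ arms. Arm $n$ has a countable state space $E_n$, transition probabilities $p_n(i,j)$, and a reward function $R_n$ with $|R_n|\le C$. The state of the system at time $t=0,1,\ldots$ is $\mathbf Z(t)=(Z_1(t),\ldots,Z_N(t))$. At time $t$ the controller activates one arm $n(t)$. That arm pays $R_{n(t)}(Z_{n(t)}(t))$ and makes one transition according to $p_{n(t)}$. The other arms pay nothing and do not move.

A policy $\pi$ chooses $n(t)$ on the basis of the history up to time $t$, possibly at random. For a discount factor $0<\alpha<1$ and an initial state $\mathbf Z(0)=\mathbf i$, let

$$V_\pi(\mathbf i)=\mathbb E_\pi\sum_{t=0}^\infty \alpha^t R_{n(t)}(Z_{n(t)}(t)),\qquad V(\mathbf i)=\sup_\pi V_\pi(\mathbf i). \tag{1.1}$$

A policy is optimal if $V_\pi=V$. Gittins and Jones [5] found that an optimal policy can be obtained by examining each arm separately.

**Theorem 1.1 (Gittins)** *Let $\nu_n:E_n\to\mathbb R$ be the index defined in (2.1), which depends only on $p_n$, $R_n$ and $\alpha$. Every policy $\pi^*$ that always activates an arm $n(t)\in\arg\max_m\nu_m(Z_m(t))$ is optimal.*

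Frostig and Weiss [4] present four proofs of this theorem in full. Our purpose is to give a proof that needs less than any of them. It rests on one observation: if all costs are nonnegative and discounted, then a move that is free, and makes no other move more expensive, may as well be made at once.

Section 2 records two elementary facts about a single arm. In Section 3 we convert rewards into costs (Section 3.1), move the free activations to the front (Section 3.2), and deduce the theorem (Section 3.3). These two sections contain the whole proof and rely on no cited result. Section 4 derives the converse, and Section 5 compares the argument with earlier ones.

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, so that $x^+-x=x^-$.

**bibliographic note:** The original proof is an interchange argument [5, 6]. Later proofs include those of Whittle [15], Varaiya, Walrand and Buyukkoc [13], Tsitsiklis [11, 12], Weber [14], Bertsimas and Niño-Mora [1], and Cowan, Katehakis and Ross [3]. For surveys see [4, 7, 10].

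**Remark** The single arm problem of Section 2.2 is classical [14, 15], and the rearrangement of a policy in Section 3.2 is that of Varaiya, Walrand and Buyukkoc [13]. The contribution of this paper is to evaluate that rearrangement with the costs (3.3), for which it is an improvement term by term on each sample path. We know of no earlier proof that proceeds in this way.

## 2 Preliminary: One arm at a fixed charge

In this section we omit the subscript $n$. Let $X(0),X(1),\ldots$ be the successive states of an arm that is activated at every time, and let $\mathbb E_i$ denote expectation when $X(0)=i$. The letter $\sigma$ ranges over the stopping times of $X$ with values in $\{1,2,\ldots,\infty\}$.

### 2.1 The index

The Gittins index of state $i$ is

$$\nu(i)=\sup_\sigma\nu(i,\sigma),\qquad \nu(i,\sigma)=\frac{\mathbb E_i\sum_{t<\sigma}\alpha^tR(X(t))}{\mathbb E_i\sum_{t<\sigma}\alpha^t}. \tag{2.1}$$

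### 2.2 The net value of an arm

Fix a real number $\gamma$, regarded as a charge for each activation. The net value of an arm that must be activated at least once is the bounded function

$$q(i)=\sup_\sigma\ \mathbb E_i\sum_{t<\sigma}\alpha^t\big(R(X(t))-\gamma\big). \tag{2.2}$$

**Proposition 2.1** *(a) For every state $i$,*
$$q(i)=R(i)-\gamma+\alpha\sum_j p(i,j)\,q^+(j).$$
*(b) If $\nu(i)\le\gamma$, then*
$$\frac{\nu(i)-\gamma}{1-\alpha}\le q(i)\le\nu(i)-\gamma .$$

**Proof.** (a) The first activation yields $R(i)-\gamma$. Choosing $\sigma$ amounts to deciding, separately for each value $j$ of $X(1)$, whether to stop or to continue with a positive stopping time of the chain started at $j$. Stopping is worth $0$. By the Markov property, the supremum of the values of continuing is $q(j)$, and we can come within any $\epsilon>0$ of it for every $j$. This gives (a).

(b) The expectation in (2.2) is the nonpositive number $\nu(i,\sigma)-\gamma$ multiplied by the denominator in (2.1), which lies between $1$ and $1/(1-\alpha)$. Now take the supremum over $\sigma$. ■

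## 3 The proof

For a bounded function $f$ of the system state, let
$$P_nf(\mathbf z)=\sum_j p_n(z_n,j)\,f(z_1,\ldots,z_{n-1},j,z_{n+1},\ldots,z_N)$$
be its expected value after one activation of arm $n$. For every policy $\pi$ and initial state $\mathbf i$,

$$f(\mathbf i)=\mathbb E_\pi\sum_{t=0}^\infty\alpha^t\,(f-\alpha P_{n(t)}f)(\mathbf Z(t)). \tag{3.1}$$

Indeed, term $t$ has expectation $\alpha^t\,\mathbb E_\pi f(\mathbf Z(t))-\alpha^{t+1}\,\mathbb E_\pi f(\mathbf Z(t+1))$, so the sum telescopes.

### 3.1 First step: Rewards become costs

Fix the initial state $\mathbf i$, and number the arms so that arm 1 has the highest index there, ties being allowed. Put $\gamma=\nu_1(i_1)$, and define $q_1,\ldots,q_N$ by (2.2), all with this same charge. By Proposition 2.1(b),

$$q_1(i_1)=0,\qquad q_m(i_m)\le0\quad\text{for all } m. \tag{3.2}$$

Define the *cost* of activating arm $n$ in state $\mathbf z$ to be

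$$c_n(\mathbf z)=q_n^-(z_n)+(1-\alpha)\sum_{m\ne n}q_m^+(z_m)\ \ge\ 0. \tag{3.3}$$

Thus we pay for activating an arm of negative net value, and we pay interest on each arm of positive net value that is kept waiting.

**Proposition 3.1** *For every policy $\pi$,*

$$V_\pi(\mathbf i)=\frac{\gamma}{1-\alpha}-\mathbb E_\pi\sum_{t=0}^\infty\alpha^tc_{n(t)}(\mathbf Z(t)). \tag{3.4}$$

**Proof.** Let $\Phi(\mathbf z)=\sum_m q_m^+(z_m)$. By Proposition 2.1(a),

$$\begin{aligned}(\Phi-\alpha P_n\Phi)(\mathbf z)&=q_n^+(z_n)-\big(q_n(z_n)-R_n(z_n)+\gamma\big)+(1-\alpha)\sum_{m\ne n}q_m^+(z_m)\\&=R_n(z_n)-\gamma+c_n(\mathbf z).\end{aligned}$$

Substitute this in (3.1), and note that $\Phi(\mathbf i)=0$ by (3.2). ■

### 3.2 Second step: Free activations go first

**Proposition 3.2** *For every nonrandomized policy $\pi$ there is a policy $\pi'$ that begins by activating arm 1 and satisfies $V_{\pi'}(\mathbf i)\ge V_\pi(\mathbf i)$.*

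**Proof.** Take independent Markov chains $X_1,\ldots,X_N$, where $X_n$ starts at $i_n$ and moves according to $p_n$. Under either policy, let $X_n(k)$ be the state of arm $n$ after $k$ activations of that arm. Decisions use only states already revealed, so this gives the controlled process its correct law. Let

$$\tau=\min\{k\ge1:\ q_1(X_1(k))\le0\}\le\infty .$$

*The new policy.* Let $n(0),n(1),\ldots$ be the list of activations made by $\pi$, and let $k(t)$ be the number of 1's among its first $t$ entries. Policy $\pi'$ first activates arm 1 for $\tau$ periods. If $\tau<\infty$, it then works through the list in order, skipping the first $\tau$ occurrences of arm 1 (all of them, if there are fewer).

On reaching entry $n(t)$, policy $\pi'$ has activated arm 1 exactly $\max(k(t),\tau)$ times, and every other arm exactly as often as $\pi$ has before time $t$. It has therefore seen everything that $\pi$ uses to choose $n(t)$. So $\pi'$ is a legitimate policy.

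*Comparison of costs.* The first $\tau$ activations of $\pi'$ cost nothing. By (3.2) and the definition of $\tau$, they are made in states where $q_1\ge0$ and $q_m\le0$ for all $m\ne1$.

Each later activation of $\pi'$ carries out a distinct entry $n(t)$ of the list. There are two cases.

- If $k(t)\ge\tau$, then $\pi'$ makes this activation at the same time and in the same state as $\pi$, so it pays the same cost.
- If $k(t)<\tau$, then $n(t)\neq1$, since the entry was not skipped. Policy $\pi'$ makes this activation $\tau-k(t)$ periods later than $\pi$. The state differs only in arm 1, which is now at $X_1(\tau)$, where its contribution $(1-\alpha)q_1^+$ to (3.3) is zero. So the cost is no larger, and it is paid later.

All costs are nonnegative. Hence, on every sample path, the total discounted cost of $\pi'$ is at most that of $\pi$. Take expectations and apply (3.4). ■

### 3.3 Third step: From one decision to all decisions

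After its first activation, $\pi'$ can earn no more than the value $V$ of the state it has reached. Proposition 3.2 therefore gives
$$V_\pi(\mathbf i)\le R_1(i_1)+\alpha P_1V(\mathbf i)$$
for every nonrandomized $\pi$. The same bound follows for randomized $\pi$ by conditioning on the random numbers that it uses. Take the supremum over $\pi$. Since $\mathbf i$ was any state and arm 1 was any arm of highest index there, we have shown that

$$(V-\alpha P_nV)(\mathbf z)\le R_n(z_n)\qquad\text{whenever } n\in\arg\max_m\nu_m(z_m). \tag{3.5}$$

Now apply (3.1) to the bounded function $V$ and the policy $\pi^*$. Inequality (3.5) applies to every term, so $V\le V_{\pi^*}$. This proves Theorem 1.1. ■

## 4 Extension: Only index policies are optimal

The converse of Theorem 1.1 is also well known. Our comparison gives it in a quantitative form. Let
$$\delta_n(\mathbf z)=\max_m\nu_m(z_m)-\nu_n(z_n)$$
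be the amount by which the index of arm $n$ falls short of the highest.

**Theorem 4.1** *For every policy $\pi$ and initial state $\mathbf i$,*

$$V(\mathbf i)-V_\pi(\mathbf i)\ \ge\ (1-\alpha)\,\mathbb E_\pi\sum_{t=0}^\infty\alpha^t\delta_{n(t)}(\mathbf Z(t)). \tag{4.1}$$

*Consequently $V_\pi(\mathbf i)=V(\mathbf i)$ if and only if, with probability one, $\pi$ activates an arm of highest index at every time.*

**Proof.** In Proposition 3.2, suppose that $\pi$ begins with an arm $n\ne1$. This activation costs $q_n^-(i_n)$, which is at least $\delta_n(\mathbf i)$ by Proposition 2.1(b). Policy $\pi'$ postpones it by at least one period or never makes it. Hence
$$V_\pi(\mathbf i)+(1-\alpha)\delta_n(\mathbf i)\le V(\mathbf i).$$
This also holds when $\pi$ begins with $n=1$, since $\delta_1(\mathbf i)=0$.

Apply this to a policy that activates $n$ and then follows a nonrandomized $\epsilon$-optimal policy for the state reached. Letting $\epsilon\to0$ gives, for all $\mathbf i$ and $n$,
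$$(V-\alpha P_nV)(\mathbf i)\ge R_n(i_n)+(1-\alpha)\delta_n(\mathbf i).$$
Substitution in (3.1) yields (4.1), and with it the "only if" statement. The "if" statement follows from (3.5) and (3.1) as before. ■

The factor $1-\alpha$ cannot be improved. Take two arms that pay $a$ and $b$ on their first activations, with $a>b>0$, and nothing afterwards. Their initial indices are $a$ and $b$, and activating them in the wrong order loses exactly $(1-\alpha)(a-b)$.

## 5 Discussion

Section 5.1 identifies the sources of the ingredients. Simplicity is partly a matter of judgement, so Section 5.2 lists the specific steps of earlier proofs that are no longer needed.

### 5.1 Observations about the costs

The function $\gamma/(1-\alpha)+\Phi$ is the upper bound on $V$ given by Whittle's Lagrangian relaxation [16], and $c_n$ is its slack in the optimality inequality for action $n$. An additive bound of this kind also underlies the proof of Tsitsiklis [11]. Lagrangian treatments in which the relaxation is chosen afresh as the system evolves appear in Jacko [8] and in Chen and Urgun [2].

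Altering rewards by means of (3.1) is a standard device, known as potential based shaping [9]. The term for waiting arms in (3.3) has the form of the tax in the tax problem of [13].

The Lagrangian bound need not be attained, and we never ask that it be. We use only the signs in (3.3) and the fact that the free run of arm 1 ends in a state where that arm accrues no interest.

### 5.2 Comparison with other proofs

#### 5.2.1 Comments on the interchange arguments

Gittins' proof, as presented in [4, Section 3.1], first requires that the supremum in (2.1) be attained by specific stopping times [4, Theorem 2.1]. It then exchanges two blocks of activations, constructs an infinite sequence of policies, and invokes policy improvement.

The proof of Varaiya, Walrand and Buyukkoc [13] is the closest to ours, since it uses the same $\pi'$. In terms of the original rewards, however, $\pi'$ may be worse than $\pi$ on individual sample paths. Their comparison needs an optimal stopping time, together with inequalities for rewards weighted by random monotone factors, applied both to the arm that is advanced and to the arms that are delayed. With the costs (3.3), these estimates are replaced by the two cases of Section 3.2.

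Cowan, Katehakis and Ross [3] use a sample path exchange for arms with nonincreasing rewards. They reach general arms through a further reduction based on values of blocks of activations.

#### 5.2.2 Comments on prevailing charges

Weber's proof [14] is the main standard of simplicity for countable state spaces. Written out as in [4, Sections 2.3, 2.4 and 3.2], it has four parts:

1. Solve the stopping problem at each charge, and identify its optimal stopping times in terms of the index.
2. Construct for each arm the prevailing charge, which is lowered at a sequence of such stopping times.
3. Prove that expected charges bound expected rewards when an arm is played intermittently under a policy that observes the other arms, with equality for index policies.
4. Show that index policies interleave the charges in nonincreasing order, and apply a rearrangement inequality.

Our proof shares with his the fixed charge problem and the use of common sample paths. From the first part it keeps only Proposition 2.1. The charge stays constant throughout the comparison, so the second part disappears. The inequality and equality case of the third part give way to the identity (3.4), which holds for every policy. In place of the fourth part, we move one run of one arm.

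#### 5.2.3 Comments on the remaining approaches

Whittle's proof [15], on which the recent treatment of Scully and Terenin [10] is based, constructs a candidate for $V$ from the single arm problems at all retirement rewards and verifies the optimality equation. The achievable region proof [1] uses conservation laws and linear programming duality, which becomes infinite dimensional for countable state spaces [4, Section 4]. The short proof of Tsitsiklis [12] is an induction on the number of states, and so establishes only the finite case of Theorem 1.1.

These approaches yield more than optimality, such as a formula for $V$, a description of the achievable region, or an algorithm for the index. The present proof does not supply these.
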